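\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries\sffamily}
\titleformat*{\subsection}{\small\bfseries\sffamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\begin{center}
{\large Bivariate density estimation using rank-reduced normal-gamma kernel estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The normal-gamma kernel estimators of Bandyopadhyay and Modak estimate a density on $\Re\times[0,\infty)$ with mean integrated squared error (MISE) of order $n^{-2/3}$. We prove their MISE expansion, with a corrected constant, for all bounded densities in a weighted Sobolev space of order two. We then lower the variance by reducing the rank of the estimate. The resulting data-driven estimator has MISE $o(n^{-2/3})$ at each of these densities. If the marginal densities are bounded too, its MISE is at most of order $\min[n^{-2/3},\min_r\{\epsilon_r^2+(r/n)^{4/5}\}]$, where $\epsilon_r$ bounds the $L^2$ distance from the density to the functions of rank at most $r$. On large enough balls, this rate is minimax for every non-increasing sequence $(\epsilon_r)$, with no logarithmic loss. At densities of finite rank with bounded marginals we obtain an exact expansion, which has the original bias term and gives the rate $n^{-4/5}$. No linear estimator improves on $n^{-2/3}$ uniformly over the densities of rank at most two in these balls.
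\end{abstract}
keywords: Bivariate density estimation, $NG$ kernels, Singular value decomposition, Variance reduction, Minimax rate.

\section{Introduction}
Suppose that $\X_1,\ldots,\X_n$ are independent observations from an unknown density $f$ on $H=\Re\times[0,\infty)$. The bias of symmetric kernels at the edge of such a support can be avoided with gamma kernels (Chen, 2000) and their products (Bouezmarni and Rombouts, 2010). Bandyopadhyay and Modak (2018) introduce two estimators with a normal-gamma ($NG$) kernel. Their main result is an expansion of the mean integrated squared error (MISE): at a common bandwidth $b$, the squared bias has order $b^2$ and the variance has order $n^{-1}b^{-1}$, which gives the rate $n^{-2/3}$. The multivariate inverse Gaussian kernel has the same rate on a half-plane (Belzile et al., 2022), and minimax properties of the univariate gamma kernel are studied by Ouimet (2026). Faster rates for associated kernels come from bias correction, which needs more derivatives. For instance, Funke and Kawka (2015) reach $n^{-4/5}$ in two dimensions with derivatives of order four.

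We keep to two derivatives and reduce the variance instead. A function of two variables is the kernel of an integral operator. The random error of an $NG$ estimate is spread over many small singular values, and most of it disappears when only the leading ones are retained. For every bounded density meeting the derivative conditions of Bandyopadhyay and Modak (2018) in the weak sense, this leads to MISE $o(n^{-2/3})$. If the marginals are also bounded, it leads to the minimax rate for each prescribed decay of the singular values. If in addition the rank is finite, as it is for all four targets in their simulation study, the variance falls to order $n^{-1}b^{-1/2}$ and we identify its constant.

The use of low rank is not new. Vandermeulen and Ledent (2021) obtain dimension-free $L^1$ rates with low-rank histograms. Chhor et al.\ (2024), whose problem is the closest to ours, find the $L^1$ minimax rate, up to logarithms, for finite-rank densities on the unit square with H\"older smoothness at most one. Peng et al.\ (2024) give $L^2$ bounds for series estimators that depend on the smallest non-zero singular value, and Kwon and Mbakop (2021) count mixture components through the singular values of a kernel estimate. Related rates are known for regression on graphs, up to logarithms (Koltchinskii and Rangel, 2013), and for transition densities with exponentially decaying singular values (L\"offler and Picard, 2021). Our minimax bound has no logarithmic factor and allows an unbounded support, an infinite rank and any decay, without a gap between singular values. We know of no earlier exact MISE expansion for a rank-reduced density estimator.

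Section~\ref{s2} proves and corrects the expansion for the $NG$ estimators. Section~\ref{s3} introduces their rank-reduced versions, and Section~\ref{s4} selects among these from the data. Section~\ref{s5} gives lower bounds and examples. A discussion follows in Section~\ref{s6}, and the longer proofs are in the Appendix.

\section{MISE of the $NG$ kernel estimators}\label{s2}
We write $\|\cdot\|$ for the $L^2$ norm, $f^j=\partial f/\partial x_j$ and $f^{jj}=\partial^2f/\partial x_j^2$. Derivatives are weak, and $f^{11}$ is taken on $\{x_1\ne0\}$ only. The letters $c,C$ denote positive constants whose values may change. Our conditions are
\begin{enumerate}
\item[(i)] $f$ is a bounded density on $H$;
\item[(ii)] $D(f)=\sum_{j=1}^2(\|f^j\|+\|x_jf^{jj}\|)<\infty$;
\item[(iii)] both marginal densities of $f$ are bounded.
\end{enumerate}
Condition (iii) is not used in this section. For $L\ge1$, let $\cF(L)$ consist of the densities for which $f$, its marginals and $D(f)$ are at most $L$.

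Let $N(\cdot|\mu,\sigma^2)$ be the normal density and $Ga(\cdot|\alpha,\beta)$ the gamma density with shape $\alpha$ and rate $\beta$. For $b_1,b_2\in(0,1]$, the $NG$ estimator is $\hat f(\x)=n^{-1}\sum_iK_\x(\X_i)$, where
\begin{equation}\label{ker}
K_\x(\bt)=N\{t_1|x_1,\,s\,b_1(|x_1|+b_1)\}\,Ga\{t_2|\alpha(x_2),1/b_2\},\qquad s=\frac{x_2+b_2}{t_2}.
\end{equation}
The estimator $\hat f_3$ of Bandyopadhyay and Modak (2018) has $\alpha(x_2)=x_2/b_2+2$. Their $\hat f_4$ has $\alpha(x_2)=x_2/b_2$ for $x_2\ge3b_2$, and $\alpha(x_2)=(x_2/b_2)^2/9+2$ otherwise. Everything below applies to both. With $\gamma=2$ for $\hat f_3$ and $\gamma=0$ for $\hat f_4$, put
\[
B_1=\tfrac12|x_1|f^{11},\quad B_2=\gamma f^2+\tfrac12x_2f^{22},\quad B=B_1+B_2,\quad V(f)=\int|x_1|^{-1/2}x_2^{-1/2}f(\x)\,d\x .
\]
Let $\cK f(\x)=\int K_\x(\bt)f(\bt)\,d\bt$ be the mean of $\hat f(\x)$, and let $Z=\hat f-\cK f$.

\begin{theorem}\label{t1}
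Under (i) and (ii), $V(f)$ is finite, and with an absolute constant $C$,
\begin{equation}\label{bv}
\|\cK f-f\|\le C(b_1+b_2)D(f),\qquad E\|Z\|^2\le\frac{C\,V(f)}{n\sqrt{b_1b_2}} .
\end{equation}
As $b_1,b_2\to0$,
\begin{equation}\label{bve}
\|\cK f-f-b_1B_1-b_2B_2\|=o(b_1+b_2),\qquad n\sqrt{b_1b_2}\,E\|Z\|^2\to\frac{V(f)}{4\pi},
\end{equation}
and consequently
\[
MISE(\hat f)=\|b_1B_1+b_2B_2\|^2+\frac{V(f)}{4\pi n\sqrt{b_1b_2}}+o\Big(b_1^2+b_2^2+\frac1{n\sqrt{b_1b_2}}\Big).
\]
\end{theorem}

The proof is in Appendices A.1--A.3. For $b_1=b_2$ and $B\ne0$, the smallest value of the two leading terms is
\begin{equation}\label{old}
AMISE_{opt}=\frac3{2^{2/3}}\,\|B\|^{2/3}\Big\{\frac{V(f)}{4\pi}\Big\}^{2/3}n^{-2/3}.
\end{equation}
Bandyopadhyay and Modak (2018) have $4\pi\sqrt e$ in place of $4\pi$. The difference comes from their Appendix A.2, where the factor $[1+1/\{4(\alpha-1)\}]^{2\alpha-1}$, which tends to $\sqrt e$, is dropped. Their hypotheses, together with finiteness of the integrals in their formula, imply (i) and (ii) (see Appendix A.3). Theorem~\ref{t1} needs neither continuous derivatives nor a separate assumption on $V(f)$.

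\section{Rank-reduced $NG$ kernel estimators}\label{s3}
From now on $b_1=b_2=b$. A function $g\in L^2(H)$ acts as an operator by $(gv)(x_1)=\int g(\x)v(x_2)\,dx_2$. Its adjoint is denoted by $g^*$ and its operator norm by $\|g\|_\op$. It has rank at most $r$ when it is a sum of $r$ products $u(x_1)v(x_2)$. Write the singular value decomposition of $f$ as
\[
f(\x)=\sum_{j\ge1}\sigma_ju_j(x_1)v_j(x_2),\qquad\sigma_1\ge\sigma_2\ge\cdots .
\]
Then $e_r(f)=(\sum_{j>r}\sigma_j^2)^{1/2}$ is the distance from $f$ to the functions of rank at most $r$.

A \emph{step weight} is a positive function $w$ that is constant on each rectangle $J\times J'$, where $J$ and $J'$ run through finite partitions of $\Re$ and $[0,\infty)$ into intervals. Put $\langle g,h\rangle_w=\int wgh$ and $\|g\|_w^2=\langle g,g\rangle_w$. We define
\begin{equation}\label{est}
\hat f_{r,w}=\text{a minimizer of }\|\hat f-g\|_w\text{ over all }g\text{ of rank at most }r .
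\end{equation}
A minimizer exists because the constraint set is weakly closed, and any measurable choice may be used. For $w\equiv1$ we write $\hat f_r$; it consists of the first $r$ terms of the singular value decomposition of $\hat f$. We set $\hat f_\infty=\hat f$. Weighted fits of this kind for matrices go back to Gabriel and Zamir (1979).

The next lemma is the source of the gain. For a measurable $\chi:H\to[0,1]$, let $\hat f^\chi(\x)=n^{-1}\sum_i\chi(\X_i)K_\x(\X_i)$ and $Z^\chi=\hat f^\chi-\cK(\chi f)$.

\begin{lemma}\label{l1}
If $\chi f$, $\int\chi f\,dx_1$ and $\int\chi f\,dx_2$ are bounded by $L\ge1$, then, with an absolute constant $C$,
\[
\{E\|Z^\chi\|_\op^4\}^{1/2}\le\frac{CL}{n\sqrt b}\Big(1+\frac1{nb^{5/2}}\Big).
\]
\end{lemma}

The proof is in Appendix A.4. The leading factor is smaller by $\sqrt b$ than the integrated variance in \eqref{bve}.

\begin{theorem}\label{t2}
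For $f\in\cF(L)$, $r\ge1$ and $b\in(0,1]$, with $C$ depending only on $L$,
\[
MISE(\hat f_r)\le C\Big\{b^2+e_r(f)^2+\frac r{n\sqrt b}\Big(1+\frac1{nb^{5/2}}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
We use the standard argument of reduced-rank regression (see, for example, Bunea et al., 2011). The function $wZ$ is a finite linear combination of restrictions of $Z$ to rectangles, so $\|wZ\|_\op\le C_w\|Z\|_\op$. Therefore
\begin{equation}\label{dual}
|\langle Z,h\rangle_w|\le C_w\sqrt r\,\|Z\|_\op\|h\|_w\qquad\text{if $h$ has rank at most }2r .
\end{equation}
For any $g$ of rank at most $r$, definition \eqref{est} gives
\[
\|\hat f_{r,w}-\cK f\|_w^2-\|g-\cK f\|_w^2\le2\langle Z,\hat f_{r,w}-g\rangle_w .
\]
Apply \eqref{dual} and divide by $\|\hat f_{r,w}-\cK f\|_w+\|g-\cK f\|_w$ to get
\begin{equation}\label{basic}
\|\hat f_{r,w}-\cK f\|_w\le\|g-\cK f\|_w+2C_w\sqrt r\,\|Z\|_\op .
\end{equation}
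Now take $w\equiv1$ and $g$ with $\|g-f\|=e_r(f)$, and use \eqref{bv} and Lemma~\ref{l1}.
\end{proof}

Suppose next that $f$ has finite rank $r$. Put $\bu=(u_1,\ldots,u_r)^T$, $\bv=(v_1,\ldots,v_r)^T$,
\[
\Lambda_1(x_1)=\int w(\x)\,\bv(x_2)\bv(x_2)^Tdx_2,\qquad\Lambda_2(x_2)=\int w(\x)\,\bu(x_1)\bu(x_1)^Tdx_1,
\]
and
\[
W_w(f)=\int\bigg\{\frac{|\Lambda_1(x_1)^{-1}\bv(x_2)|^2}{|x_1|^{1/2}}+\frac{|\Lambda_2(x_2)^{-1}\bu(x_1)|^2}{x_2^{1/2}}\bigg\}w(\x)^2f(\x)\,d\x .
\]
For $w\equiv1$, both matrices are the identity.

\begin{theorem}\label{t3}
Let $f$ satisfy (i)--(iii) and have rank exactly $r<\infty$, and let $w$ be a step weight. Then $W_w(f)<\infty$. If $b\to0$ and $\liminf nb^{5/2}>0$, then
\begin{equation}\label{new}
MISE(\hat f_{r,w})=b^2\|B\|^2+\frac{W_w(f)}{2\sqrt\pi\,n\sqrt b}+o\Big(b^2+\frac1{n\sqrt b}\Big).
\end{equation}
The infimum of $W_w(f)$ over all step weights, or over those with rational values and rational break points, is
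\[
W_*(f)=\int|x_1|^{-1/2}\tr\{I_1(x_1)^{-1}\}\,dx_1+\int x_2^{-1/2}\tr\{I_2(x_2)^{-1}\}\,dx_2,
\]
where
\[
I_1(x_1)^{-1}=\lim_{\eta\downarrow0}\Big\{\int\frac{\bv\bv^T}{f+\eta}\,dx_2\Big\}^{-1},\qquad
I_2(x_2)^{-1}=\lim_{\eta\downarrow0}\Big\{\int\frac{\bu\bu^T}{f+\eta}\,dx_1\Big\}^{-1}.
\]
\end{theorem}

The proof is in Appendices A.5 and A.6. The bias term in \eqref{new} is the same as in Theorem~\ref{t1}. For $B\ne0$, the leading terms are smallest at
\[
b=\Big\{\frac{W_w(f)}{8\sqrt\pi\,\|B\|^2}\Big\}^{2/5}n^{-2/5},
\]
and \eqref{old} is replaced by
\[
AMISE_{opt}=\frac5{4^{4/5}}\,\|B\|^{2/5}\Big\{\frac{W_w(f)}{2\sqrt\pi}\Big\}^{4/5}n^{-4/5}.
\]

\section{Selection of bandwidth, rank and weight}\label{s4}
Let $n\ge8$ and $\ell=\lceil\log n\rceil$. Set aside the last $m=\lceil n/\log n\rceil$ observations. Enumerate the rational step weights as $w_1,w_2,\ldots$. Fix a smooth, compactly supported $\chi_0:\Re^2\to[0,1]$ that equals one on the unit disc, and put $\chi_k(\x)=\chi_0(\x/k)$.

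For each $b\in[1/n,1]$ that is an integer power of $1+1/\ell$, we form the following candidates from the first $n-m$ observations:
\begin{enumerate}
\item[1)] $\hat f_r$, where $r=\infty$ or $r\in\{1,2,4,\ldots\}$, $r\le n$;
\item[2)] $\hat f_{r,w_k}$, where $1\le r,k\le\ell$;
\item[3)] $(\hat f^{\chi_k})_r+\hat f^{1-\chi_k}$, where $1\le k\le\ell$ and $r\in\{1,2,4,\ldots\}$, $r\le n$.
\end{enumerate}
In 3), only the contribution of a bounded region is reduced to rank $r$, which allows for heavy tails. Let $\tilde f$ be the positive part of a candidate $g$ that minimizes
\[
\|g\|^2-\frac2m\sum_{i>n-m}g(\X_i).
\]
This estimator uses no information about $f$.

For a non-increasing sequence $\epsilon=(\epsilon_r)_{r\ge1}$ in $[0,\infty]$, define
\[
\cF(L,\epsilon)=\{f\in\cF(L):e_r(f)\le\epsilon_r\text{ for all }r\ge1\},
\]
\[
\rho_n(\epsilon)=\min\Big[n^{-2/3},\ \min_{r\ge1}\big\{\epsilon_r^2+(r/n)^{4/5}\big\}\Big].
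\]

\begin{theorem}\label{t4}
(a) If $f$ satisfies (i) and (ii), then $MISE(\tilde f)=o(n^{-2/3})$.

\noindent(b) For all $n\ge8$, all $\epsilon$ and all $f\in\cF(L,\epsilon)$, we have $MISE(\tilde f)\le C\rho_n(\epsilon)$, where $C$ depends only on $L$.

\noindent(c) If $f$ satisfies (i)--(iii) and has finite rank, then
\[
\limsup_{n\to\infty}n^{4/5}MISE(\tilde f)\le\frac5{4^{4/5}}\,\|B\|^{2/5}\Big\{\frac{W_*(f)}{2\sqrt\pi}\Big\}^{4/5}.
\]
\end{theorem}

\begin{proof}
We start with a usual hold-out bound (compare Wegkamp, 1999). Denote the candidates by $g_1,\ldots,g_q$, where $q=O(\ell^4)$, and the selected one by $\hat g$. Let $P_m$ be the empirical law of the last $m$ observations and $P$ the true law. Fix $j$ and put
\[
\xi=\max_k\frac{|(P_m-P)(g_k-g_j)|}{\|g_k-g_j\|},\qquad 0/0=0 .
\]
Conditioning on the candidates gives $E\xi^2\le q\|f\|_\infty/m$. The selection rule gives $\|\hat g-f\|^2-\|g_j-f\|^2\le2\xi\|\hat g-g_j\|$, and hence $\|\hat g-f\|\le\|g_j-f\|+2\xi$. Taking the positive part does not increase the error. Thus
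\begin{equation}\label{hold}
MISE(\tilde f)^{1/2}\le\min_jMISE(g_j)^{1/2}+C(\|f\|_\infty\ell^5/n)^{1/2}.
\end{equation}
The square of the last term is $o(n^{-4/5})$, while $\rho_n(\epsilon)\ge n^{-4/5}$.

For (b), the candidate $\hat f_\infty$ with $b\asymp n^{-1/3}$ has MISE at most $Cn^{-2/3}$, by \eqref{bv} and the bound $V(f)\le15L$ in Appendix A.4. For $r\le n^{1/6}$, take a power of two $r'\in[r,2r]$ and $b\asymp(r/n)^{2/5}$. Theorem~\ref{t2} bounds $MISE(\hat f_{r'})$ by $C\{\epsilon_r^2+(r/n)^{4/5}\}$. Larger values of $r$ do not affect $\rho_n(\epsilon)$.

For (c), fix $k$ and $a>0$. For large $n$, the candidates include $\hat f_{r,w_k}$ with the true rank and $b\sim an^{-2/5}$. Apply \eqref{new} and \eqref{hold}, noting that $n-m\sim n$, and take the infimum over $a$ and $k$.

For (a), the product rule gives $D(\chi_kf)\le C\{D(f)+\|f\|\}$ for all $k\ge1$. The bias bound in \eqref{bv} holds for $\chi_kf$ (Appendix A.2), Lemma~\ref{l1} applies to $\chi_k$, and $e_r(\chi_kf)=o(r^{-2})$ (Appendix A.7). The error of a candidate of type 3) is
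\[
(\cK f-f)+Z^{1-\chi_k}+\{(\hat f^{\chi_k})_r-\cK(\chi_kf)\}.
\]
By the argument for \eqref{basic}, the term in braces has norm at most
\[
e_r(\chi_kf)+CbD(\chi_kf)+C\sqrt r\,\|Z^{\chi_k}\|_\op .
\]
By \eqref{k1} below, $E\|Z^{1-\chi_k}\|^2\le CV\{(1-\chi_k)f\}/(nb)$. Choose $b\sim an^{-1/3}$ and $r\in[\delta n^{1/6},2\delta n^{1/6}]$, with fixed $a,\delta>0$. Then
\[
\limsup_{n\to\infty}n^{2/3}MISE(\tilde f)\le C_f\,a^2+\frac{C\,V\{(1-\chi_k)f\}}a+\frac{C_{f,k}\,\delta}{\sqrt a}.
\]
Let $\delta\to0$, then $k\to\infty$, and finally $a\to0$.
\end{proof}

\section{Comparison with other estimators}\label{s5}
We call an estimator \emph{linear} if it has the form $n^{-1}\sum_iU_n(\x,\X_i)$ with a non-random function $U_n$. This covers kernel estimators of any order with any non-random bandwidth matrix, full or diagonal, which may vary with $\x$.

\begin{theorem}\label{t5}
There are absolute constants $c,L_0>0$ such that the following hold for $L\ge L_0$ and $n\ge2$.

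\noindent(a) For every non-increasing $\epsilon$, every estimator has maximal MISE at least $c\rho_n(\epsilon)$ over $\cF(L,\epsilon)$.

\noindent(b) Every linear estimator has maximal MISE at least $cn^{-2/3}$ over the densities of rank at most two in $\cF(L)$.
\end{theorem}

The proof is in Appendix A.8. By (a), $\tilde f$ attains the minimax rate on all these classes simultaneously. The case $\epsilon_r\equiv\infty$ shows that Theorem~\ref{t4}(a) cannot be made uniform over $\cF(L)$. Bandyopadhyay and Modak (2018) suggest full bandwidth matrices as a next step. By (b), no non-random choice of them improves the rate on the class of rank two, where $\tilde f$ attains $n^{-4/5}$.

Here are three examples. In each we assume (i)--(iii).

1) \emph{Mixtures of products.} A mixture of $r$ densities with independent coordinates has rank at most $r$. Hence $MISE(\tilde f)\le C\min\{(r/n)^{4/5},n^{-2/3}\}$ for such mixtures in $\cF(L)$, however small the mixing weights are. For $f(\x)=p_1(x_1)p_2(x_2)$,
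\[
W_*(f)=\|p_2\|^2\int|x_1|^{-1/2}p_1(x_1)\,dx_1+\|p_1\|^2\int x_2^{-1/2}p_2(x_2)\,dx_2 .
\]
The four simulation targets of Bandyopadhyay and Modak (2018) have this form and satisfy (i)--(iii).

2) \emph{Analytic copulas.} Suppose that the copula density is real analytic on a neighbourhood of $[0,1]^2$, as for the Frank copula. Polynomial approximation in its first argument gives $e_r(f)\le Ce^{-cr}$. Hence $MISE(\tilde f)=O\{(\log n/n)^{4/5}\}$, although the marginals may have only two derivatives.

3) \emph{More smoothness in one variable.} Suppose that $f$ vanishes for large $|x_1|$ and has $k\ge2$ square integrable derivatives in $x_1$. A Fourier series in $x_1$ gives $e_r(f)=O(r^{-k})$. Hence $MISE(\tilde f)=O(n^{-4k/(5k+2)})$, without a kernel of higher order.

\section{Discussion}\label{s6}
Under (i) and (ii), rank reduction makes the MISE of the $NG$ estimators $o(n^{-2/3})$. Under (iii) as well, the attainable rate lies between $n^{-2/3}$ and $n^{-4/5}$ according to the decay of the singular values, and one estimator attains it for every decay.

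Parts (a) and (b) of Theorem~\ref{t4} use only candidates obtained by singular value decomposition. The weighted fits are needed only for the constant in part (c), and we have not studied their computation. The constant $W_*(f)$ is shown to be optimal among the estimators \eqref{est}, not among all estimators. We report no simulations, so the size of the gain at moderate $n$ remains to be examined. An exact expansion at densities of infinite rank is also open.

\section*{Appendix}
Below, $M$ is the uncentred Hardy--Littlewood maximal operator in one variable. It is bounded on $L^2$.

\subsection*{A.1\quad Bounds for the kernel}
Let $G_0(x_2,t_2)$ be the gamma factor in \eqref{ker}, and put $G_p=s^pG_0$. For $|p|\le1$,
\begin{equation}\label{gam}
\int G_p\,dt_2\le C,\qquad\int G_p\,dx_2\le C,\qquad G_0\le C\{b_2(t_2+b_2)\}^{-1/2}.
\end{equation}
By scaling, it is enough to check this for $b_2=1$. Then $\alpha\ge2$ and $x_2\le\alpha\le x_2+2$. With $\pi_a(z)=z^ae^{-z}/\Gamma(a+1)$,
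\[
G_0=\pi_{\alpha-1}(t_2),\qquad G_1\le3\pi_{\alpha-2}(t_2),\qquad G_{-1}\le2\pi_\alpha(t_2),\qquad G_p\le G_1+G_{-1}.
\]
The function $a\mapsto\pi_a(z)$ on $[0,\infty)$ is log-concave and sums to one over the integers. By Stirling's formula it is at most $C(1+z)^{-1/2}$. Its integral is therefore bounded. Since $\alpha=x_2+\gamma$ for $x_2\ge3$, \eqref{gam} follows. By Schur's test, the operators with kernels $G_p$ are uniformly bounded on $L^2(0,\infty)$.

Let $N_s(x_1,t_1)$ be the normal factor, with $s>0$ now arbitrary. Put $\bar x=|x_1|+b_1$ and $\bar t=|t_1|+b_1$. If $\bar t/2\le\bar x\le2\bar t$, then $N_s\le2N(x_1|t_1,2sb_1\bar t)$. Otherwise $N_s\le|t_1-x_1|^{-1}\le2/\max(\bar x,\bar t)$. In all cases $N_s\le(sb_1\bar x)^{-1/2}$. These bounds give
\begin{equation}\label{nor}
\int N_s^2\,dx_1\le C(sb_1\bar t)^{-1/2},\qquad\sup_{s>0}\int N_s|u(x_1)|\,dx_1\le u^\circ(t_1),
\end{equation}
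where $u^\circ(t)=2Mu(t)+2\int|u(x)|/\max(|x|,|t|)\,dx$. By Hardy's inequality, $\|u^\circ\|\le C\|u\|$. So the operators $N_s$ are uniformly bounded on $L^2(\Re)$. By Minkowski's inequality and \eqref{gam}, $\cK$ is uniformly bounded on $L^2(H)$.

Write $K^\bt$ for the function $\x\mapsto K_\x(\bt)$, and let $v^\circ(t_2)=\int G_{-1/4}|v(x_2)|\,dx_2$, so that $\|v^\circ\|\le C\|v\|$. From \eqref{gam}, \eqref{nor} and Minkowski's inequality,
\begin{gather}
\|K^\bt\|^2\le C\{b_1b_2(|t_1|+b_1)(t_2+b_2)\}^{-1/2},\label{k1}\\
\|K^\bt v\|^2\le C(b_1|t_1|)^{-1/2}v^\circ(t_2)^2,\qquad\|(K^\bt)^*u\|^2\le C(b_2t_2)^{-1/2}u^\circ(t_1)^2.\label{k2}
\end{gather}

Finally, fix $\bt$ with $t_1\ne0$ and $t_2>0$, and put $x_j=t_j+\sqrt{b_j}\,y_j$. As $b_1,b_2\to0$,
\begin{equation}\label{loc}
\sqrt{b_1b_2}\,K_\x(\bt)\to N(y_1|0,|t_1|)\,N(y_2|0,t_2),\qquad\sqrt{b_1b_2}\,K_\x(\bt)\le C_\bt\exp(-c_\bt|\mathbf y|^{1/2}).
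\end{equation}
The limit follows from Stirling's formula. For the bound, the log-concave functions $y\mapsto b_2^{-1/2}\pi_{z+y/\sqrt{b_2}}(z)$, with $z=t_2/b_2$, are uniformly bounded and converge to $N(y|0,t_2)$. Comparing their values at $0$ and $\pm1$ gives $\sqrt{b_2}\,G_0\le Ce^{-c|y_2|}$ for small $b_2$. Also $c(1+|y_j|)^{-2}\le|x_j|+b_j\le C(1+|y_j|)$, because $|x_j|<|t_j|/2$ forces $b_j\ge cy_j^{-2}$. Hence
\[
\sqrt{b_1}\,N_s\le C(1+|y_1|)(1+|y_2|)\exp\Big\{-\frac{c\,y_1^2}{(1+|y_1|)(1+|y_2|)}\Big\}.
\]
Multiply the two bounds and use $(1+|y_2|)+|y_1|/(1+|y_2|)\ge2|y_1|^{1/2}$.

\subsection*{A.2\quad The bias}
Only $f\in L^2(H)$ and $D(f)<\infty$ are used here. The use of maximal functions follows a familiar method for positive approximation operators (see Ditzian and Totik, 1987).

Let $h$ be a function on $\Re$ or $[0,\infty)$ with $h',xh''\in L^2$, and put $h^\#=M(h')+M(xh'')$. For almost every $x$ and every $x+y$ in the domain,
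\[
|h(x+y)-h(x)|\le|y|h^\#(x),\qquad|h(x+y)-h(x)-yh'(x)|\le\frac{4y^2}{|x|}h^\#(x).
\]
The second bound follows from Taylor's formula if $|y|\le|x|/2$, and from the first bound otherwise. Suppose that a random increment $Y$ has $|EY|\le\kappa b$ and $EY^2\le\kappa b(|x|+b)$, where $\kappa\ge1$. Using the first bound for $|x|<b$ and the second for $|x|\ge b$, we get
\begin{equation}\label{one}
|Eh(x+Y)-h(x)|\le9\kappa b\,h^\#(x).
\end{equation}
For almost every $x$, the ratio $\{h(x+y)-h(x)-yh'(x)\}/y^2$ is bounded in $y$ and tends to $h''(x)/2$ as $y\to0$. So, if $EY/b\to\mu$, $EY^2/b\to s|x|$ and $EY^4=O(b^2)$, then
\begin{equation}\label{two}
b^{-1}\{Eh(x+Y)-h(x)\}\to\mu h'(x)+\tfrac12s|x|h''(x).
\end{equation}

With $G_0$ acting on the second variable and $N_s$ on the first,
\begin{equation}\label{split}
\cK f-f=(G_0f-f)+\int G_0(x_2,t_2)\,\{(N_s-I)f(\cdot,t_2)\}(x_1)\,dt_2 .
\end{equation}
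For the first term, apply \eqref{one} with $\kappa=6$ to $f(x_1,\cdot)$. Its norm is then at most $Cb_2D(f)$. By \eqref{two} and dominated convergence, it equals $b_2B_2+o(b_2)$ in $L^2(H)$.

For the second term, let $\varphi(t_2)=\|f(\cdot,t_2)^\#\|$, so that $\|\varphi\|\le CD(f)$. By \eqref{one} with $\kappa=1+s$, its norm in $x_1$ is at most $9b_1\int(G_0+G_1)\varphi\,dt_2$. This proves the first bound in \eqref{bv}. Next, put
\[
\omega(t_2)=\sup_{0<s\le2}\|b_1^{-1}(N_s-I)f(\cdot,t_2)-sB_1(\cdot,t_2)\| .
\]
For normal increments, \eqref{two} holds uniformly in $s\le2$. Hence $\|\omega\|\to0$ as $b_1\to0$, by \eqref{one} and dominated convergence. The second term of \eqref{split}, divided by $b_1$, differs from $G_1B_1$ by a function whose norm in $x_1$ is at most
\[
\int G_0\,\omega\,dt_2+C\int G_11_{\{s>2\}}\varphi\,dt_2 .
\]
As $b_2\to0$, the operators $G_1$ and $G_11_{\{s>2\}}$ converge strongly to $I$ and $0$. Indeed, they are uniformly bounded, so it suffices to apply them to continuous functions with compact support in $(0,\infty)$. There the convergence is pointwise, and Chebyshev's inequality supplies the dominating function $C/(1+x_2)$. The first part of \eqref{bve} follows.

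\subsection*{A.3\quad The variance and the conditions}
We first show that $V(f)<\infty$. The weight $(|x_1|x_2)^{-1/2}$ is at most one where $|x_1|x_2\ge1$, and it is integrable on $[-1,1]\times[0,1]$, where $f$ is bounded. Since $\|f(\cdot,x_2)\|^2\le2\|f\|D(f)$, for $x_2<1$ we have
\[
\int_{1<|x_1|<1/x_2}|x_1|^{-1/2}f\,dx_1\le C\{\log(1/x_2)\}^{1/2}.
\]
This is integrable against $x_2^{-1/2}$ on $(0,1)$. The remaining region is handled by exchanging the variables.

Now $nE\|Z\|^2=\int\|K^\bt\|^2f(\bt)\,d\bt-\|\cK f\|^2$, so \eqref{k1} gives the second bound in \eqref{bv}. By \eqref{loc},
\[
\sqrt{b_1b_2}\,\|K^\bt\|^2\to(4\pi)^{-1}(|t_1|t_2)^{-1/2}.
\]
Dominated convergence, justified by \eqref{k1}, completes the proof of Theorem~\ref{t1}.

For the comparison of hypotheses in Section~\ref{s2}, we check that a density which is continuous on $H$ and satisfies (ii) is bounded. It lies in $L^2$ by Nash's inequality. Multiply it by a smooth function of $x_1$ that vanishes near zero and equals one for $|x_1|\ge1$, and reflect evenly in $x_2$. The Fourier transform of the result is square integrable with weight $1+\omega_1^4+\omega_2^2$. The reciprocal of this weight is integrable, so $f$ is bounded on $|x_1|\ge1$. In the same way it is bounded on $x_2\ge1$. Continuity covers the rest of $H$.

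\subsection*{A.4\quad Proof of Lemma~\ref{l1}}
We use the Gaussian perturbation method of Catoni and Giulini (2017). Let $A_i=\chi(\X_i)K^{\X_i}$, $A=A_1$ and $\beta=b^{-1/2}\ge1$. By \eqref{k1}, $\|A\|\le R$ with $R=C/b$. For unit vectors $u,v$, put
\[
Q=\langle u,Av\rangle^2+\beta^{-1}(\|Av\|^2+\|A^*u\|^2)+\beta^{-2}\|A\|^2\le4R^2 .
\]
Splitting the integrals at $|x_1|=1$ and at $x_2=1$ gives
\begin{equation}\label{marg}
\int|x_1|^{-1/2}\chi f\,dx_1\le5L,\qquad\int x_2^{-1/2}\chi f\,dx_2\le3L,\qquad V(\chi f)\le15L .
\end{equation}
Moreover $E\langle u,Av\rangle^2\le L\|\cK^*(u\otimes v)\|^2\le CL$. Together with \eqref{k1} and \eqref{k2}, these bounds give $EQ\le CL$.

By monotone convergence, it suffices to bound the compressions of $Z^\chi$ to finite-dimensional subspaces. Compression does not increase $Q$, so we may treat the $A_i$ as matrices. Let $\Pi_{u,v}$ be the law of independent normal vectors $\xi,\zeta$ with means $u,v$ and covariance matrices $\beta^{-1}I$. Its Kullback--Leibler divergence from $\Pi_{0,0}$ is $\beta$. For $\lambda>0$, put $Y=\langle\xi,A\zeta\rangle$ and
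\[
F(\xi,\zeta)=\lambda\sum_i\langle\xi,A_i\zeta\rangle-n\log Ee^{\lambda Y},
\]
where $E$ refers to the sample only. Then $E\int e^Fd\Pi_{0,0}=1$. By Markov's inequality and the variational formula for the divergence, with probability at least $1-e^{-z}$,
\begin{equation}\label{pac}
\int F\,d\Pi_{u,v}\le\beta+z\qquad\text{for all unit vectors }u,v .
\end{equation}

For fixed $A$ and under $\Pi_{u,v}$, the variable $Y$ is a Gaussian polynomial of degree at most two, with mean $\langle u,Av\rangle$ and second moment $Q$. Its $L^p$ norm is therefore at most $(p-1)\sqrt Q$ for $p\ge2$ (Janson, 1997, Theorem 5.10). For $\lambda\le1/(4eR)$, it follows that
\[
\int(e^{\lambda Y}-1-\lambda Y)\,d\Pi_{u,v}\le\sum_{p\ge2}(e\lambda\sqrt Q)^p\le2e^2\lambda^2Q .
\]
Using $\log Ee^{\lambda Y}\le Ee^{\lambda Y}-1$ in \eqref{pac}, we find that, with probability at least $1-e^{-z}$,
\[
\|Z^\chi\|_\op\le C\lambda L+\frac{\beta+z}{n\lambda}.
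\]
Take $\lambda=\min[\{\beta/(nL)\}^{1/2},1/(4eR)]$ and integrate over $z$. This gives
\[
\{E\|Z^\chi\|_\op^4\}^{1/4}\le C\{(L\beta/n)^{1/2}+R\beta/n\},
\]
which is the assertion.

\subsection*{A.5\quad Proof of the expansion \eqref{new}}
Constants here may depend on $f$ and $w$. The matrices $\Lambda_j^{-1}$ are bounded, so $W_w(f)<\infty$ by \eqref{marg}.

\emph{Linearization.} Let $\cT_1=\{\mathbf a(x_1)^T\bv(x_2)\}$ and $\cT_2=\{\bu(x_1)^T\mathbf c(x_2)\}$, where $\mathbf a$ and $\mathbf c$ range over square integrable vector functions. The space $\cT=\cT_1+\cT_2$ is closed, and its elements have rank at most $2r$. Differentiating $f=\sum_{j\le r}\sigma_ju_jv_j$ shows that $B_1\in\cT_1$ and $B_2\in\cT_2$. We need two facts.

First, if $g$ has rank at most $r$, then $g-f=\tau+\nu$, where $\tau\in\cT$, $\nu$ has rank at most $r$, and $\|\nu\|\le2\|g-f\|^2/\sigma_r$. To see this, write $g$ in $2\times2$ blocks with respect to the spans of $\bu$ and $\bv$ and their complements, and take $\nu=g_{22}$. If $\|g-f\|\le\sigma_r/2$, then $\|g_{11}^{-1}\|_\op\le2/\sigma_r$, and the rank condition forces $g_{22}=g_{21}g_{11}^{-1}g_{12}$. Otherwise use $\|g_{22}\|\le\|g-f\|$.

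Second, for each $\tau\in\cT$ there is a $\nu$ with $\|\nu\|\le\|\tau\|^2/\sigma_r$ such that both $\nu$ and $f+\tau+\nu$ have rank at most $r$. Indeed, write $\tau=\mathbf a^T\bv+\bu^T\mathbf c$ with the $a_j$ orthogonal to the span of $\bu$, and take $\nu=\sum_ja_jc_j/\sigma_j$. Then
\[
f+\tau+\nu=\sum_j\sigma_j(u_j+a_j/\sigma_j)(v_j+c_j/\sigma_j).
\]

Let $P$ be the $w$-orthogonal projection onto $\cT$, and put
\[
\tau_0=P(\hat f-f),\qquad S=\hat f-f-\tau_0,\qquad\delta=\|\cK f-f\|+\|Z\|_\op .
\]
By \eqref{dual}, $\|\tau_0\|\le C\delta$, and $|\langle S,\nu\rangle_w|\le C\delta\|\nu\|$ whenever $\nu$ has rank at most $r$. By \eqref{basic} with $g=f$, we have $\|\hat f_{r,w}-f\|\le C\delta$. For $g=f+\tau+\nu$ with $\tau\in\cT$,
\[
\|\hat f-g\|_w^2=\|S\|_w^2+\|g-f-\tau_0\|_w^2-2\langle S,\nu\rangle_w .
\]
Apply this to $g=\hat f_{r,w}$, using the first fact, and to the competitor $f+\tau_0+\nu$ given by the second fact. Minimality yields
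\[
\|\hat f_{r,w}-f-\tau_0\|^2\le C(\delta^3+\delta^4).
\]
Let $d_n=b^2+n^{-1}b^{-1/2}$, which tends to zero. By \eqref{bv} and Lemma~\ref{l1}, $E\delta^4=O(d_n^2)$. Since $PB=B$ and $EZ=0$, \eqref{bve} now gives
\begin{equation}\label{lin}
MISE(\hat f_{r,w})=E\|\tau_0\|^2+o(d_n)=b^2\|B\|^2+E\|PZ\|^2+o(d_n).
\end{equation}

\emph{The variance.} Let $\cT_1'\subset\cT_1$ be defined by $\int_Ja_ju_k=0$ for all $j,k$ and all intervals $J$ of the partition of $\Re$ attached to $w$. It has finite codimension in $\cT_1$, and it is orthogonal to $\cT_2$ both with and without the weight. Let $P_1,P_1',P_2$ be the $w$-orthogonal projections onto $\cT_1,\cT_1',\cT_2$. Then $P-P_1'-P_2$ and $P_1-P_1'$ are bounded operators of finite rank. For each fixed $h\in L^2(H)$,
\[
E\langle Z,h\rangle^2\le n^{-1}\|f\|_\infty\|\cK^*h\|^2=O(n^{-1}).
\]
Also $E\|P_jZ\|^2=O(d_n)$, by \eqref{dual} and Lemma~\ref{l1}. Therefore
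\begin{equation}\label{sum}
E\|PZ\|^2=E\|P_1Z\|^2+E\|P_2Z\|^2+o(d_n).
\end{equation}

For an interval $J$ and $v\in L^2(0,\infty)$, we claim that
\begin{equation}\label{row}
n\sqrt b\,E\|1_JZv\|^2\to\frac1{2\sqrt\pi}\int1_J(x_1)|x_1|^{-1/2}v(x_2)^2f(\x)\,d\x .
\end{equation}
By \eqref{k2} and \eqref{marg}, both sides are quadratic forms bounded by $C\|v\|^2$. So we may take $v$ continuous with compact support away from zero. The left side is $\sqrt b\int\|1_JK^\bt v\|^2f(\bt)\,d\bt+O(\sqrt b)$. By \eqref{loc}, for almost every $\bt$,
\[
\sqrt b\,\|1_JK^\bt v\|^2\to\frac{1_J(t_1)\,v(t_2)^2}{2\sqrt{\pi|t_1|}},
\]
and \eqref{k2} gives the dominating function $C|t_1|^{-1/2}$. This proves \eqref{row}. The same proof works for $Z^*u$ with the variables exchanged, since $u^\circ$ is bounded when $u$ is continuous with compact support away from zero.

The projection $P_1$ is weighted least squares at each $x_1$, so
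\[
\|P_1Z\|^2=\int\Big|\int Z(\x)\,w(\x)\Lambda_1(x_1)^{-1}\bv(x_2)\,dx_2\Big|^2dx_1 .
\]
On each interval $J$ of the partition, $w\Lambda_1^{-1}\bv$ does not depend on $x_1$. Apply \eqref{row} to its components, sum over $J$, and treat $P_2$ in the same way. With \eqref{sum}, this gives $E\|PZ\|^2=W_w(f)/(2\sqrt\pi\,n\sqrt b)+o(d_n)$. Substitution in \eqref{lin} proves \eqref{new}.

\subsection*{A.6\quad The best weight}
The definition of $W_w(f)$ makes sense for every measurable $w$ bounded away from zero and infinity. Fix $x_1$, and put $q(w,h)=\int h\,w^2|\Lambda_1^{-1}\bv|^2dx_2$. If $h$ is bounded away from zero and infinity, the Gauss--Markov inequality gives
\[
q(w,h)\ge q(1/h,h)=\tr\Big\{\Big(\int\frac{\bv\bv^T}h\,dx_2\Big)^{-1}\Big\}.
\]
Taking $h=f+\eta$ and $\eta\downarrow0$ shows that $q(w,f)\ge\tr\{I_1(x_1)^{-1}\}$ for every $w$. For $w_\eta=1/(f+\eta)$, we also have $q(w_\eta,f)\le q(w_\eta,f+\eta)\to\tr\{I_1(x_1)^{-1}\}$. Moreover,
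\[
q(w_\eta,f)+\eta\,q(w_\eta,1)\le q(1,f)+\eta\,q(1,1)\le q(1,f)+\eta\,q(w_\eta,1).
\]
So $q(w_\eta,f)\le q(1,f)$, which is integrable against $|x_1|^{-1/2}$. The second term of $W_w(f)$ behaves in the same way. Hence $W_w(f)\ge W_*(f)$ for every $w$, and $W_{w_\eta}(f)\to W_*(f)$ by dominated convergence.

Each $w_\eta$ is an almost everywhere limit of rational step weights that are uniformly bounded away from zero and infinity. Along such a sequence, $\Lambda_1$ and $\Lambda_2$ converge almost everywhere, and $W_w(f)\to W_{w_\eta}(f)$ by dominated convergence. This completes the proof of Theorem~\ref{t3}.

\subsection*{A.7\quad Singular values under condition (ii)}
Let $h\in L^2(H)$ have $D(h)<\infty$ and vanish for $x_2>R$. We show that $e_r(h)=o(r^{-2})$. Divide $[0,R]$ into the intervals $J_j=[R(j-1)^2/k^2,Rj^2/k^2]$, $1\le j\le k$. On $\Re\times J_j$, approximate $h$ by a quadratic polynomial in $x_2$ with coefficients in $L^2(\Re)$. The resulting function has rank at most $3k$.

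On $\Re\times J_1$, a polynomial of degree zero gives an error at most
\[
Rk^{-2}\|\partial h/\partial x_2\|_{L^2(\Re\times J_1)}=o(k^{-2}).
\]
For $j\ge2$ and $x_2\in J_j$, we have $|J_j|^2\le9Rx_2/k^2$. By Taylor's formula, for any $a_j\in L^2(\Re)$ the error on $\Re\times J_j$ can be made at most
\[
9Rk^{-2}\|x_2\{h^{22}-a_j(x_1)\}\|_{L^2(\Re\times J_j)} .
\]
Continuous functions with compact support are dense in $L^2(x_2^2\,d\x)$, and the mesh tends to zero. So the $a_j$ can be chosen to make the sum of the squares of the last norms tend to zero. Hence $e_{3k}(h)=o(k^{-2})$.

\subsection*{A.8\quad Proof of Theorem~\ref{t5}}
Fix a smooth density $p$ with compact support in $(0,\infty)$ that equals $1/2$ on $[1,2]$, and let $f_0(\x)=p(x_1)p(x_2)$. Fix also a smooth $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $\|\phi\|=1$.

For $1\le r\le\lceil n^{1/6}\rceil$, put $m=\lceil(n/r)^{1/5}\rceil$, so that $r\le Cm$. Let $\psi_k(y)=\phi\{m(y-1)-k+1\}$ for $1\le k\le m$. If $r\ge2$, let $\theta_j(y)=\phi\{(r-1)(y-1)-j+1\}$ for $1\le j\le r-1$. If $r=1$, use the single function $\theta_1=p$. For signs $\omega_{jk}=\pm1$, define
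\[
f_\omega(\x)=f_0(\x)+am^{-2}\sum_{j,k}\omega_{jk}\theta_j(x_1)\psi_k(x_2).
\]
For a small absolute constant $a$, each $f_\omega$ is a density of rank at most $r$ with $f_0/2\le f_\omega\le3f_0/2$. It lies in $\cF(L_0)$ for an absolute $L_0$, and
\begin{equation}\label{near}
\|f_\omega-f_0\|^2\le\tfrac12(r/n)^{4/5}.
\end{equation}
The summands have disjoint supports. There are of order $rm$ of them, and each has squared norm of order $a^2/(rm^5)\le a^2/n$, including the factor $am^{-2}$. Changing one sign thus gives a $\chi^2$ divergence at most $Ca^2/n$ per observation. By Assouad's lemma (see Tsybakov, 2009, Section 2.7), under independent uniform signs every estimator $g$ satisfies
\begin{equation}\label{ass}
E_\omega E_{f_\omega}\|g-f_\omega\|^2\ge cm^{-4}\ge c'(r/n)^{4/5}.
\end{equation}

For (a), let $r$ be the least positive integer for which $\epsilon_r^2\le(r/n)^{4/5}$ or $r\ge n^{1/6}$. Then $\rho_n(\epsilon)\le2(r/n)^{4/5}$. For $k\ge r$ we have $e_k(f_\omega)=0$. For $1\le k<r$, \eqref{near} gives
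\[
e_k(f_\omega)^2\le\tfrac12(r/n)^{4/5}\le\{(r-1)/n\}^{4/5}<\epsilon_{r-1}^2\le\epsilon_k^2 .
\]
So $f_\omega\in\cF(L,\epsilon)$, and \eqref{ass} proves (a).

For (b), we adapt the observation of Donoho et al.\ (1990) that the risk of a linear estimator is quadratic in the target. Take $r=\lceil n^{1/6}\rceil$. Because $f_\omega/f_0\in[1/2,3/2]$, the MISE of a linear estimator at $f_\omega$ is either infinite for all $\omega$ or a polynomial of degree at most two in $\omega$. Let $\omega_{jk}=s_js_k'$, where the $s_j$ and $s_k'$ are independent uniform signs. These $\omega_{jk}$ have the same first and second moments as independent signs. So the average MISE is again at least $cn^{-2/3}$, by \eqref{ass}. Each of these densities $f_\omega$ has rank at most two, which proves (b).

\end{document}
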